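# The Worst-case Depth of Cognitive Hierarchy for Global Stability of Day-to-day Logit Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Travelers who anticipate one another's route choices may damp the oscillations that myopic travelers create. We determine how many levels of such reasoning are needed to guarantee convergence to stochastic user equilibrium from every initial state. The model is the Cognitive Hierarchy Logit dynamic with daily revision rate $\alpha$, correctly predicted behavioral parameters, and a symmetric positive semidefinite cost Jacobian. A steepness parameter $\kappa$ bounds the congestion feedback. Provided $\kappa\ge(2/\alpha)^C$ for an absolute constant $C$, the least number of levels that globally stabilizes all networks of steepness at most $\kappa$ is of order $\alpha\kappa\ln\kappa$. For every shallower hierarchy, whatever its shares, we construct a network with separable nondecreasing link costs on which a locally stable equilibrium coexists with an attracting cycle. In the same range, a stabilizing hierarchy must have a polynomially small share of non-strategic travelers, and no truncated Poisson hierarchy is stabilizing, whatever its mean. By comparison, when $\alpha=1$, $O(\sqrt\kappa\ln\kappa)$ levels suffice for local stability, and $O(\kappa^{0.787})$ suffice for global stability under affine costs.

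**Keywords:** day-to-day traffic dynamics; cognitive hierarchy; global stability; stochastic user equilibrium; method of successive averages

## 1 Introduction

User equilibrium is a useful prediction only if travelers' daily adjustments lead to it. In continuous time, Logit adjustment converges to stochastic user equilibrium (SUE) under standard assumptions (Xiao et al. 2019). In discrete time, strong congestion feedback can make the same adjustment overshoot (Horowitz 1984, Cantarella and Cascetta 1995). Other learning rules in congestion games can also cycle (Palaiopanos, Panageas, and Piliouras 2017).

Anticipation is a natural remedy, since a traveler who expects a rush to yesterday's best route will avoid it. He and Peeta (2016) modeled one step of this reasoning. Shen et al. (2024) built a general framework on the Cognitive Hierarchy (CH) theory of Camerer, Ho, and Chong (2004), in which each level responds to its forecast of the levels below. They derived local stability criteria for up to three levels and showed that strategic reasoning can enlarge the stable region. They also found additional equilibria, and for that reason regarded global analysis as intractable. This leaves a basic question open: how much reasoning makes traffic converge from every starting point?

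We answer this question, up to constant factors, for their CH-Logit dynamic with correctly predicted parameters. Let $\alpha$ be the revision rate and $\kappa$ a bound on the congestion feedback, with $\kappa\ge(2/\alpha)^C$. Theorem 1 shows that order $\alpha\kappa\ln\kappa$ levels are necessary and sufficient to stabilize all networks obeying this bound. The lower bound holds for every distribution of levels. It also excludes all truncated Poisson distributions, the standard specification in CH theory.

Our starting point is that one day of hierarchical reasoning is a run of the method of successive averages (Powell and Sheffi 1982), with step sizes set by the population shares. Bagchi and Boyles (2026) analyze that method near the SUE for small constant steps. Our upper bound adapts the standard analysis of conditional gradient methods with a strongly convex regularizer (Bach 2015, Ghadimi 2019).

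The lower bound is the main contribution. The difficulty is that irregular shares can help a great deal. The Chebyshev steps of Young (1953) give local stability with about $\sqrt\kappa$ levels. Under affine costs, the silver steps of Altschuler and Parrilo (2023) give global stability with about $\kappa^{0.786}$ levels. The latter exponent is optimal for gradient descent (Liu and Ye 2026, Jeong and Hong 2026), so lower bounds for gradient descent cannot reach ours.

Two ideas come from that literature. Ma and Chen (2026) assign a new coordinate to each selected long step and compare the schedule with its capped sum. Goujaud, Taylor, and Dieuleveut (2023) disprove convergence by prescribing a cycle and fitting a function to it. What is new here is an amplification mechanism that combines nonlinear link costs with the saturation of Logit choice, together with its realization in a finite traffic network.

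Section 2 sets up the model. Section 3 presents the results, and Section 4 concludes. The longer proofs are in the appendices.

## 2 Modeling Framework

### 2.1 Setups

A network has finitely many origin–destination (OD) pairs $w$, each with demand $d_w>0$ and a prescribed finite route set $R_w$. Let $\Omega$ be the set of feasible route flows and $c(x)$ the vector of route costs. We use the cost assumption of Shen et al. (2024) throughout.

**Assumption 1.** The map $c$ is continuously differentiable, and its Jacobian $D[x]$ is symmetric and positive semidefinite on $\Omega$.

This holds when route costs are sums of separable, smooth, nondecreasing link costs. For $\theta>0$, the Logit operator is
$$\Phi(z)_r=d_w\frac{e^{-\theta z_r}}{\sum_{s\in R_w}e^{-\theta z_s}},\qquad r\in R_w .$$
Write $\Upsilon[z]$ for its Jacobian and put $T=\Phi\circ c$.

On $\Omega$, the map $c$ is the gradient of a convex function $f$. Let $\phi(y)=\theta^{-1}\sum_r y_r\ln y_r$. Then $\Phi(z)$ minimizes $z^Ty+\phi(y)$ over $\Omega$. The SUE $x^\star$ is the unique fixed point of $T$ and the unique minimizer of $F=f+\phi$ (Fisk 1980).

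**Definition 1.** A network has *steepness at most $\kappa$* if
$$\theta\,\delta^TD[x]\delta\le\kappa\sum_r\delta_r^2/y_r\tag{1}$$
for all $x\in\Omega$, all positive $y\in\Omega$, and all $\delta$ that sum to zero within each OD pair.

On such vectors $\delta$, the matrix $-\Upsilon[z]$ inverts $\theta^{-1}\mathrm{Diag}(1/y)$, where $y=\Phi(z)$. Hence (1) says that the eigenvalues of $\Upsilon[z]D[x]$ lie in $[-\kappa,0]$ for all $z$ and $x$. At the SUE, these are the eigenvalues in the local criteria of Shen et al. (2024). Every network has finite steepness. For two parallel routes with demand $d$, it is $\theta d\max(c_1'+c_2')/4$.

### 2.2 Flow update rules

A *hierarchy* with $K$ levels is a vector of positive shares $p^0,\dots,p^{K-1}$ with sum one. A $k$-step traveler believes that level $h<k$ has share $q_k^h=p^h/(p^0+\dots+p^{k-1})$. Given the aggregate flow $x^{(t)}$ on day $t$, the forecasts are
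$$\pi^0=x^{(t)},\qquad \pi^k=(1-\alpha)x^{(t)}+\alpha\sum_{h<k}q_k^h\,T(\pi^h)\quad(k\ge1),$$
where $\alpha\in(0,1]$. A fraction $\alpha$ of each level responds to its forecast, so
$$x^{(t+1)}=(1-\alpha)x^{(t)}+\alpha\sum_{k<K}p^k\,T(\pi^k).\tag{2}$$
This is the aggregate CH-Logit dynamic of Shen et al. (2024) with $\hat\alpha=\alpha$ and $\hat\theta=\theta$, at arbitrary depth. The SUE is a fixed point of (2).

**Definition 2.** A hierarchy is *$(\alpha,\kappa)$-stabilizing* if the SUE is globally asymptotically stable under (2) on every network of steepness at most $\kappa$. The least number of levels in such a hierarchy is $K^*(\alpha,\kappa)$.

### 2.3 Cognitive hierarchy as successive averaging

Define
$$\omega_k=\frac{p^k}{p^0+\dots+p^k},\qquad M=\sum_{k<K}\omega_k,\qquad \nu=\alpha\kappa .$$
Always $\omega_0=1$. Any $\omega_1,\dots,\omega_{K-1}\in(0,1)$ arise from exactly one hierarchy, namely $p^k=\omega_k\prod_{j>k}(1-\omega_j)$.

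**Lemma 1.** Let $y^0=x^{(t)}$ and $y^{k+1}=(1-\omega_k)y^k+\omega_kT(\pi^k)$. Then $\pi^k=(1-\alpha)x^{(t)}+\alpha y^k$ and $x^{(t+1)}=(1-\alpha)x^{(t)}+\alpha y^K$.

*Proof.* By induction, $y^k=\sum_{h<k}q_k^hT(\pi^h)$ for $1\le k\le K$, with $q_K^h=p^h$. ∎

It is convenient to number level $k$ of day $t$ as *step* $n=tK+k$. Write $\pi_n$ for its forecast, $\omega_n=\omega_k$, and $\bar n=tK$. Then (2) becomes the single recursion
$$\pi_{n+1}=(1-\omega_n)\pi_n+\omega_n\big[(1-\alpha)\pi_{\bar n}+\alpha T(\pi_n)\big],\qquad x^{(t)}=\pi_{tK}.\tag{3}$$

## 3 Global Stability of the CH-Logit Dynamic

### 3.1 A sufficient condition

Many thin levels make Fisk's potential a Lyapunov function.

**Proposition 1.** Suppose that $\omega_k\le1/(1+\nu)$ for all $k\ge1$ and that $\sum_{k\ge1}\omega_k>3\ln(1+\nu)$. Then, on every network of steepness at most $\kappa$, $F(x^{(t+1)})<F(x^{(t)})$ unless $x^{(t)}=x^\star$. In particular, the hierarchy is $(\alpha,\kappa)$-stabilizing.

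*Proof.* The proof is in Appendix A. ∎

### 3.2 Emergence of attracting cycles

Call a network a *trap* for a hierarchy if it has the following three properties:

- its steepness is at most $\kappa$, and each OD pair has unit demand and two routes;
- its route costs are sums of separable, smooth, nonnegative, nondecreasing link costs;
- under (2), the SUE is locally asymptotically stable, and there is also an asymptotically stable nonconstant periodic orbit.

A hierarchy that has a trap is not stabilizing. Let $N(b)=\#\{k:\omega_k\ge b\}$, which is at least one for $b\le1$.

**Proposition 2.** Let $0<b\le1/2$, $B=\nu b\ge100$ and $N=N(b)$. The hierarchy has a trap if
$$\frac{B}{16\ln B}\left(\frac{Nb}{20M}\right)^{8}\left(\alpha e^{-4M}\right)^{8/N}>1.\tag{4}$$

*Proof.* The network is constructed in Appendix B. ∎

**Remark 1.** A level with $\omega_k\gg1/\nu$ can move the next level's forecast far enough to congest a link. That link pushes a second group of OD pairs onto an unpopular route, until another such level passes the disturbance on again. By symmetry of the costs, the link also pushes back on the first group. That group, however, has returned to a choice probability near $1/(1+B)$, where it hardly responds. A hand-over can therefore pass the disturbance to a larger group. Condition (4) ensures that these gains outweigh the losses over one day, so the groups can be joined in a ring.

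### 3.3 The number of levels required

**Theorem 1.** There are absolute constants $\eta,C>0$ with the following property. Let $\alpha\in(0,1]$ and $\kappa\ge(2/\alpha)^C$. Then a hierarchy has a trap unless
$$M\ge\frac{\ln\kappa}{100}\qquad\text{and}\qquad\sum_{k<K}\min\{\omega_k,1/\nu\}\ge\eta M.\tag{5}$$
Consequently,
$$\frac{\eta}{100}\,\alpha\kappa\ln\kappa\;\le\;K^*(\alpha,\kappa)\;\le\;3(1+\alpha\kappa)\ln(1+\alpha\kappa)+2.\tag{6}$$

*Proof.* Fix $B_0\ge100$ so large that
$$40B_0^{-1/20}+\frac{100}{\ln B_0}\le\frac12\qquad\text{and}\qquad\Big(\frac{B}{16\ln B}\Big)^{1/8}\ge20B^{1/10}\ \text{ for all }B\ge B_0 .$$
Put $\eta=1/(4B_0)$ and choose $C\ge100$ with $2^{C/2}>18/\eta$. Then $\nu\ge2^C\ge2B_0$.

Suppose the hierarchy has no trap, and let $V=4M+\ln(1/\alpha)$. Since (4) fails,
$$(\nu b)^{1/10}\le\frac{M}{bN(b)}\,e^{V/N(b)}\qquad\text{for }B_0/\nu\le b\le1/2.\tag{7}$$

At $b=1/2$, this gives $(\nu/2)^{1/10}\le2Me^{4M}/\alpha\le e^{6M}/\alpha$. Hence
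$$6M\ge0.1\ln\kappa-1.1\ln(2/\alpha)\ge0.06\ln\kappa,$$
which is the first inequality in (5). It implies $M\ge\ln(1/\alpha)$, so $V\le5M$.

For general $b$, one of the two factors on the right of (7) is at least $(\nu b)^{1/20}$. Therefore
$$N(b)\le\frac{M}{b(\nu b)^{1/20}}+\frac{100M}{\ln B_0}.$$
Since $N(b)\le N(b/2)$, integration yields
$$\sum_k\Big(\omega_k-\frac{2B_0}{\nu}\Big)_+=\int_{2B_0/\nu}^1N(b)\,db\le2\int_{B_0/\nu}^{1/2}N(b)\,db\le M\Big(40B_0^{-1/20}+\frac{100}{\ln B_0}\Big)\le\frac M2 .$$
Thus $\sum_k\min\{\omega_k,2B_0/\nu\}\ge M/2$, which gives the second inequality in (5).

The sum in (5) is at most $K/\nu$, so the lower bound in (6) follows. For the upper bound, apply Proposition 1 with $\omega_k=1/(1+\nu)$ for $k\ge1$ and $K=\lfloor3(1+\nu)\ln(1+\nu)\rfloor+2$. ∎

The constants in (5) do not depend on $K$. The theorem therefore also restricts arbitrarily deep hierarchies.

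**Corollary 1.** Let $\kappa\ge(2/\alpha)^C$. A hierarchy has a trap in each of the following cases:

(i) the share of 0-step travelers satisfies $p^0>e\,\kappa^{-1/100}$;

(ii) the shares are truncated Poisson, $p^k\propto\tau^k/k!$ for $k<K$, with any $\tau>0$ and any $K$.

*Proof.* (i) We have $p^0=\prod_{k\ge1}(1-\omega_k)\le e^{1-M}$, so the first inequality in (5) fails.

(ii) Let $n\ge1$ be the number of levels with $k\le\tau/2$. Because $p^{j-1}/p^j=j/\tau$, each of them has $\omega_k\ge1/2$. Hence $M\ge n/2$.

At most $\min\{K,2\tau+2\}\le6n$ levels have $k\le k_0=\lceil2\tau\rceil$. The remaining levels satisfy $\omega_k\le p^k/p^{k_0}\le2^{k_0-k}$. It follows that
$$\sum_k\min\{\omega_k,1/\nu\}\le\frac{6n}{\nu}+\sum_{j\ge1}\sqrt{\frac{2^{-j}}{\nu}}\le\frac{9n}{\sqrt\nu}\le\frac{18M}{\sqrt\nu}<\eta M .$$
So the second inequality in (5) fails. ∎

**Remark 2.** By (i), no fixed hierarchy globally stabilizes all networks. Part (ii) shows that a large average depth does not suffice either. Raising the Poisson mean adds many levels that are large relative to all the levels below them, and these are the levels that pass a disturbance on.

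### 3.4 Comparison with local stability and affine costs

Known step-size schedules show that far fewer levels suffice for two weaker goals.

**Proposition 3.** Let $\alpha=1$ and $\kappa\ge2$.

(i) Some hierarchy with $O(\sqrt\kappa\ln\kappa)$ levels makes the SUE locally asymptotically stable on every network of steepness at most $\kappa$.

(ii) Some hierarchy with $O(\kappa^{0.787})$ levels makes the SUE globally asymptotically stable on every such network with affine costs.

*Proof.* Appendix C reduces both parts to published results. ∎

**Remark 3.** For large $\kappa$, both hierarchies have traps by Theorem 1. Thus a hierarchy can pass the eigenvalue test on every network in the class and still fail to converge. Convergence on all affine networks gives no guarantee for nonlinear costs either.

## 4 Conclusions and Future Research

With correctly predicted parameters, a suitable cognitive hierarchy globally stabilizes the Logit dynamic on all networks of a given steepness. Once $\kappa\ge(2/\alpha)^C$, the required depth is of order $\alpha\kappa\ln\kappa$, and no choice of shares reduces this order. Experiments typically find only one or two steps of reasoning (Camerer, Ho, and Chong 2004). Within this model, a general convergence guarantee for very steep networks at such depths must therefore come from another source, such as stronger inertia.

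The lower bound is a worst-case asymptotic statement, and its constants are far from practical values. The traps have many OD pairs and nonconvex link costs, and their aggregate oscillations may be small. Three questions remain. First, does the same order hold for convex link costs, such as BPR functions? Second, can beliefs other than the truncated shares $q_k^h$ reduce the depth? Third, what changes when travelers mispredict $\alpha$ or $\theta$, or revise their depth of reasoning with experience?

## Appendix A. Proof of Proposition 1

Fix $x=x^{(t)}$. Define
$$g(y)=\alpha^{-1}f\big((1-\alpha)x+\alpha y\big),\qquad\Psi=g+\phi .$$
By Lemma 1, $y^{k+1}=(1-\omega_k)y^k+\omega_k\Phi(\nabla g(y^k))$. The minimizer $y^*$ of $\Psi$ is positive and is characterized by $y^*=\Phi(\nabla g(y^*))$. Put $\Delta(y)=\Psi(y)-\Psi(y^*)$. Since $\nabla g(x)=c(x)$, we have $\Delta(x)=0$ only if $x=x^\star$.

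Use the seminorm $\|\delta\|^2=\alpha\max_{x'\in\Omega}\delta^TD[x']\delta$. In feasible directions,
$$0\le\delta^T\nabla^2g\,\delta\le\|\delta\|^2\le\nu\,\delta^T\nabla^2\phi\,\delta,$$
where the last inequality is (1). Let $\mathcal B_g$ and $\mathcal B_\phi$ be the Bregman divergences of $g$ and $\phi$. Then $\Delta(y)=\mathcal B_g(y,y^*)+\mathcal B_\phi(y,y^*)$, and so
$$\frac{\|y-y^*\|^2}{2\nu}\le\mathcal B_\phi(y,y^*)\le\Delta(y)\le(1+\nu)\mathcal B_\phi(y,y^*).\tag{A.1}$$

*The first step.* Let $s=\Phi(\nabla g(y))$. The optimality conditions for $s$ and $y^*$, followed by the Cauchy–Schwarz inequality for the forms $\nabla^2g$, give
$$\mathcal B_\phi(s,y^*)+\mathcal B_\phi(y^*,s)=-(\nabla g(y)-\nabla g(y^*))^T(s-y^*)\le\|y-y^*\|\,\|s-y^*\| .$$
Since $\mathcal B_\phi(y^*,s)\ge\|s-y^*\|^2/(2\nu)$, we obtain $\mathcal B_\phi(s,y^*)\le\nu\|y-y^*\|^2/2$. Taking $y=x$ and using (A.1),
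$$\Delta(y^1)\le\nu^2(1+\nu)\Delta(x)\le(1+\nu)^3\Delta(x).$$

*The later steps.* If $\omega\le1/(1+\nu)$, then $\omega\le(1-\omega)/\nu$. Therefore
$$\begin{aligned}\Psi(y+\omega(s-y))&\le(1-\omega)\Psi(y)+\omega\big[g(y)+\nabla g(y)^T(s-y)+\phi(s)\big]+\frac\omega2\Big(\omega-\frac{1-\omega}\nu\Big)\|s-y\|^2\\&\le(1-\omega)\Psi(y)+\omega\Psi(y^*).\end{aligned}$$
The second line holds because $s$ minimizes the bracket and $g$ is convex. Hence, for $x\ne x^\star$,
$$\Delta(y^K)\le(1+\nu)^3e^{-\sum_{k\ge1}\omega_k}\Delta(x)<\Delta(x).$$

Finally, convexity of $\phi$ gives
$$F(x^{(t+1)})-F(x)\le\alpha\big(\Psi(y^K)-\Psi(x)\big)<0 .$$
The daily map is continuous, $\Omega$ is compact, and $x^\star$ is the unique minimizer of $F$. Lyapunov's theorem now gives global asymptotic stability. ∎

## Appendix B. Proof of Proposition 2

We first prescribe the travelers' responses and compute the forecasts they generate. We then show that nondecreasing link costs produce exactly these responses.

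### B.1 Parameters

Let the steps $n$ range over $\mathbb Z$. Call $n$ *marked* if $\omega_n\ge b$; all multiples of $K$ are marked. List the marked steps in increasing order as $(k_i)_{i\in\mathbb Z}$, so that $k_{i+N}=k_i+K$. Define
$$J_i=\{n:k_i<n\le k_{i+1}\},\qquad\mu_i=\sum_{n\in J_{i-1}\cup J_i}\omega_n,\qquad\varepsilon_i=\frac{\alpha_ib}{10\mu_ie^{2\mu_i}},$$
where $\alpha_i=\alpha$ if $K$ divides $k_i$, and $\alpha_i=1$ otherwise. Then
$$\mu_i\ge2b,\qquad\varepsilon_i\le\alpha_i/20,\qquad10\varepsilon_i\mu_i\le be^{-2\mu_i}.\tag{B.1}$$

Since $\sum_{i=1}^N\mu_i=2M$, the AM–GM inequality gives
$$\prod_{i=1}^N\varepsilon_i\ge\alpha e^{-4M}\Big(\frac{Nb}{20M}\Big)^N .$$
Put $\beta=\ln B$, and note that $16\beta\le B$. By (4), $\prod_{i=1}^N\big[B(\varepsilon_i\varepsilon_{i+1}^3)^2/(16\beta)\big]>1$. We can therefore choose $N$-periodic sequences of positive rationals $\lambda_i,G_i$ with
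$$\lambda_i\le\varepsilon_i\varepsilon_{i+1}^3,\qquad G_i\le\frac{B\lambda_i^2}{16\beta},\qquad\prod_{i=1}^NG_i=1.\tag{B.2}$$

### B.2 Prescribed responses

Define two congestion profiles $\chi_i^\pm$, both zero outside $J_i$. For $n\in J_i$, let $\chi_i^-(n)=1$ and
$$\chi_i^+(n)=\begin{cases}\min\Big\{1,\ \varepsilon_{i+1}^{-1}\sum_{n\le l<k_{i+1}}\omega_l\Big\}&\text{if }\mu_{i+1}>\varepsilon_{i+1},\\[2pt]0&\text{otherwise.}\end{cases}$$
With $\sigma(a)=1/(1+e^{-a})$ and $\sigma_0=\sigma(-\beta)=1/(1+B)$, set
$$r^i_n=\sigma\Big(-\beta+2\beta(\chi_{i-1}^--\chi_{i-1}^+)(n)-\frac{2\beta G_i}{\lambda_i}(\chi_i^-+\chi_i^+)(n)\Big)-\sigma_0.\tag{B.3}$$
These sequences have three properties.

(a) $r^i$ vanishes outside $J_{i-1}\cup J_i$.

(b) On $J_{i-1}$, $r^i$ is nondecreasing and lies in $[0,1]$. Moreover, $r^i_{k_i}=(B-1)/(B+1)\ge0.9$ and $\sum_{n<k_i}\omega_nr_n^i\le\min\{\mu_i,\varepsilon_i\}$.

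(c) On $J_i$, $-\varepsilon_i\le r^i_n\le0$.

For the last bound in (b), only the case $\mu_i>\varepsilon_i$ needs comment. There $r_n^i\neq0$ with $n<k_i$ forces $\sum_{n\le l<k_i}\omega_l<\varepsilon_i$. For (c), the argument of $\sigma$ is below $-\beta$ by at most $4\beta G_i/\lambda_i\le B\varepsilon_i$, and $\sigma'\le1/B$ on $(-\infty,-\beta]$.

Let $u^i$ vanish for $n\le k_{i-1}$ and solve
$$u_{n+1}=(1-\omega_n)u_n+\omega_n\big[(1-\alpha)u_{\bar n}+r_n\big]\tag{B.4}$$
with input $r=r^i$. Put $z^{i,\pm}=u^i\pm\lambda_iu^{i+1}$. These will be the rescaled link flows.

**Lemma B.1.** For either sign and all $n,l\in\mathbb Z$ with $\chi_i^\pm(n)>\chi_i^\pm(l)$,
$$z_n^{i,\pm}-z_l^{i,\pm}\ge\frac{\lambda_ib}{2}\big(\chi_i^\pm(n)-\chi_i^\pm(l)\big).\tag{B.5}$$

*Proof.* Drop the index $i$, and use a prime for the index $i+1$. Thus $J=(k,k']$.

*Step 1: the flows are raised throughout $J$.* For $k_{i-1}<n<k$ we have $\bar n\le k_{i-1}$, so $u_{\bar n}=0$. By (b) and induction, $u_n\le r_n$ on $J_{i-1}$, and $u$ is nondecreasing up to step $k$. Also
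$$m:=u_k\le\min\{\mu,\varepsilon\}.$$
At the marked step,
$$u_{k+1}\ge(1-\omega_k)m+0.9\,\omega_k\ge m+b/2 .$$

For $k<n<k'$ we have $\bar n\le k$ and $\omega_n<1/2$. Hence $u_{n+1}\ge(1-\omega_n)u_n-\omega_n\varepsilon$ and $1-\omega_n\ge e^{-2\omega_n}$. By (B.1), every $n\in J$ satisfies
$$u_n\ge e^{-2\mu}(m+b/2)-\varepsilon\mu\ge m-2\varepsilon\mu+5\varepsilon\mu-\varepsilon\mu\ge m+4\varepsilon b .$$

The next sequence $u'$ vanishes for $n\le k$. On $J$ it satisfies $0\le\lambda u'_n\le\varepsilon\varepsilon'\mu'\le\varepsilon b$. So for either sign,
$$0\le z_n\le m\quad(n\le k),\qquad z_n\ge m+3\varepsilon b\quad(n\in J).\tag{B.6}$$

*Step 2: the change in one step.* We claim that
$$z_n-(1-\alpha)z_{\bar n}\ge3\varepsilon\varepsilon'b\qquad(n\in J).\tag{B.7}$$
If $\bar n\le k$, this follows from (B.6). Otherwise $n=\bar n=k'$. The left side is then $\alpha z_{k'}$, and $\varepsilon'\le\alpha$, so (B.6) again suffices.

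The sequence $z^\pm$ solves (B.4) with input $r\pm\lambda r'$, and $r\le0$ on $J$. Consequently,
$$z_n^\pm-z_{n+1}^\pm\ge\omega_n\big(3\varepsilon\varepsilon'b\mp\lambda r_n'\big)\qquad(n\in J).\tag{B.8}$$

*Step 3: the minus sign.* By (B.8), $z$ decreases on $J$, and
$$z_{k'+1}\le Y:=z_{k'}-0.9\lambda b .$$
By (B.6) and (B.7), we also have $Y\ge m\ge0$ and $Y\ge(1-\alpha)z_{\overline{k'}}$.

After step $k'$, the input is at most $\lambda\varepsilon'$ on $J'$ and is zero thereafter. For $n>k'$, either $\bar n=\overline{k'}$ or $k'<\bar n\le n$. Induction in (B.4) therefore gives
$$z_n\le Y+\lambda\varepsilon'\sum_{l\in J',\,l<n}\omega_l\le Y+0.1\lambda b\qquad(n>k').$$
Thus $z\ge z_{k'}$ on $J$, while $z\le z_{k'}-0.8\lambda b$ outside $J$. This proves (B.5) for the minus sign.

*Step 4: the plus sign.* There is nothing to prove unless $\mu'>\varepsilon'$. In that case $\varepsilon'^2<\varepsilon'\mu'\le b$, so $\lambda\le\varepsilon\varepsilon'b$. By (B.8), $z_n-z_{n+1}\ge2\varepsilon\varepsilon'b\,\omega_n$ on $J$.

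For $k<n<k'$ we have $0\le\chi^+(n)-\chi^+(n+1)\le\omega_n/\varepsilon'$. Hence
$$z_n-z_{n+1}\ge\lambda b\big(\chi^+(n)-\chi^+(n+1)\big).$$
Summing proves (B.5) for $n,l\in J$.

Since $\chi^+(k')=0$, it remains to show that $z_l\le z_{k'}$ for $l\notin J$. For $l\le k$ this is (B.6), and for $l=k'+1$ it follows from (B.8). All later inputs are nonpositive, so (B.7) and the induction of Step 3 give the remaining cases. ∎

### B.3 Closing the cycle

For an integer $P\ge3$, let a tilde denote periodization, $\tilde a_n=\sum_{j\in\mathbb Z}a_{n+jPK}$. Once its input has ended, $u^i$ is multiplied by $1-\alpha$ each day. So $\tilde u^i$ is well defined and solves (B.4) with input $\tilde r^i$.

The set $J_{i-1}\cup J_i$ has at most $2K$ elements, so its translates by multiples of $PK$ are disjoint. Hence (B.3) also holds for the periodized sequences. These sequences depend on $i$ only modulo $PN$.

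On the window $|n-k_i|\le PK/2$, we have $\tilde\chi_i^\pm=\chi_i^\pm$, and $\tilde z^{i,\pm}-z^{i,\pm}\to0$ uniformly as $P\to\infty$. Each profile takes finitely many values, and up to translation there are only $N$ indices $i$. We may therefore fix $P$ so large that (B.5), with $\lambda_ib/4$ in place of $\lambda_ib/2$, holds among the finitely many points
$$\big(\tilde z_n^{i,\pm},\tilde\chi_i^\pm(n)\big)\quad(n\in\mathbb Z)\qquad\text{and}\qquad(0,0).$$
The point $(0,0)$ may be included because it occurs in Lemma B.1 at $n\le k_{i-1}$.

These points form a nondecreasing graph with secant slopes at most $4/(\lambda_ib)$. Choose a smooth function $h_i^\pm:\mathbb R\to[0,1]$ through them that is constant near each of them and satisfies
$$0\le(h_i^\pm)'\le\frac{8}{\lambda_ib}.\tag{B.9}$$

### B.4 The network

Write $\lambda_i=\hat g_i/g_i$ in lowest terms. By (B.2), there is an $N$-periodic sequence of positive integers $E_i$ such that $E_{i+1}/E_i=G_i$, $g_i\mid E_i$ and $\hat g_i\mid E_{i+1}$.

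For each $i$ modulo $PN$, create $E_i$ OD pairs of *type $i$*. Each has unit demand and two routes, numbered 1 and 2. Route 1 contains a private link of constant cost $\beta/\theta$.

For each $i$, partition the pairs of type $i$ into groups $U$ of size $g_i$. Separately, partition those of type $i+1$ into groups $\hat U$ of size $\hat g_i$. For every combination $(U,\hat U)$, create two links:

- a *plus link*, used by route 1 of the pairs in $U$ and route 1 of the pairs in $\hat U$;
- a *minus link*, used by route 1 of the pairs in $U$ and route 2 of the pairs in $\hat U$.

Draw all links as disjoint arcs, and join the successive links of each route by zero-cost connectors. Let $v_i^\pm$ be the flow on a link of the given sign when every OD pair puts $\sigma_0$ on route 1. Give that link the cost
$$t_i^\pm(v)=\frac{2\beta g_i}{\theta E_i}\,h_i^\pm\Big(\frac{v-v_i^\pm}{\alpha g_i}\Big).$$

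*The periodic orbit.* At step $n$, let every pair of type $i$ put $\xi_n^i=\sigma_0+\alpha\tilde u_n^i$ on route 1. By (B.4),
$$\xi_{n+1}^i=(1-\omega_n)\xi_n^i+\omega_n\big[(1-\alpha)\xi_{\bar n}^i+\alpha(\sigma_0+\tilde r_n^i)\big].\tag{B.10}$$
The sequence $\xi^i$ is bounded. Iterating (B.10) backward therefore writes $\xi_n^i$ as a convex combination of the numbers $\sigma_0+\tilde r_l^i\in(0,1)$. So these flows are feasible.

The link flows are $v_i^\pm+\alpha g_i\tilde z_n^{i,\pm}$, and the link costs are $2\beta g_i\tilde\chi_i^\pm(n)/(\theta E_i)$. For each sign, a pair of type $i$ meets $E_{i-1}/g_{i-1}$ links with index $i-1$ and $E_{i+1}/\hat g_i$ links with index $i$. Its two route costs therefore satisfy
$$\theta(c_2-c_1)=-\beta+2\beta(\tilde\chi_{i-1}^--\tilde\chi_{i-1}^+)(n)-\frac{2\beta G_i}{\lambda_i}(\tilde\chi_i^-+\tilde\chi_i^+)(n).$$
By (B.3), its Logit probability for route 1 is exactly $\sigma_0+\tilde r_n^i$. Thus (B.10) is the recursion (3), and we have a $P$-periodic orbit of (2).

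On each day of this orbit, the 0-step travelers of exactly one type choose route 1 with probability $B/(1+B)$. That type changes from day to day, so the orbit is nonconstant.

*Stability.* Since $h_i^\pm(0)=0$, the SUE puts $\sigma_0$ on every route 1. Each link cost is constant near its SUE flow and near each flow it takes along the orbit. Hence $T$ is constant on a neighborhood in $\Omega$ of the SUE and of each forecast $\pi_n$.

Near the SUE, and near each point of the orbit, the daily map is thus $x\mapsto(1-\alpha)x+\text{constant}$. Both are asymptotically stable.

*Steepness.* Move $\delta_w$ from route 2 to route 1 in each OD pair $w$. Write $\delta_U=\sum_{w\in U}\delta_w$, and let $S_i$ be the sum of $\delta_w^2$ over type $i$. The two link flows for $(U,\hat U)$ change by $\delta_U\pm\delta_{\hat U}$.

By (B.9), these links have cost slopes at most $16\beta/(\theta\alpha b\lambda_iE_i)$. Also $\delta_U^2\le g_i\sum_{w\in U}\delta_w^2$, and similarly for $\hat U$. At every $x\in\Omega$, therefore,
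$$\theta\,\delta^TD[x]\delta\le\sum_i\frac{32\beta}{\alpha b\lambda_iE_i}\sum_{U,\hat U}\big(\delta_U^2+\delta_{\hat U}^2\big)\le\frac{32\beta}{\alpha b}\sum_i\Big(\frac{G_i}{\lambda_i^2}S_i+S_{i+1}\Big)\le4\kappa\sum_iS_i .$$
The last step uses $G_i/\lambda_i^2+1\le B/(8\beta)$ and $B=\alpha\kappa b$. Since $1/y+1/(1-y)\ge4$, inequality (1) follows. The network is a trap. ∎

## Appendix C. Proof of Proposition 3

(i) When $\alpha=1$, Lemma 1 shows that the Jacobian of the daily map at the SUE has eigenvalues
$$\rho\prod_{k\ge1}\big(1-\omega_k(1-\rho)\big),$$
where $\rho\in[-\kappa,0]$ is an eigenvalue of $\Upsilon D$.

Following Young (1953), let $1/\omega_1,\dots,1/\omega_{K-1}$ be the Chebyshev nodes of $[1,1+\kappa]$. Then $\omega_k\in(0,1)$ for $k\ge1$, and the eigenvalues have modulus at most $2\kappa\exp(-2(K-1)/\sqrt{1+\kappa})$. This is below one for some $K=O(\sqrt\kappa\ln\kappa)$.

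(ii) We use the following result of Altschuler and Parrilo (2023, Theorem 1.1 and Section 3). For $L>1$ and $0<\epsilon\le1/2$, there is a schedule of $O(L^{s}\ln(1/\epsilon))$ step sizes in $(0,1)$, where $s=\log_{1+\sqrt2}2<0.7865$. On every 1-strongly convex, $L$-smooth function, gradient descent with this schedule multiplies the distance to the minimizer by at most $\epsilon$.

Write $c(x)=R^2x+c_0$ with $R$ symmetric. Let $\phi^*(a)=\max_{y\in\Omega}\{a^Ty-\phi(y)\}$, and define
$$Q(\zeta)=\tfrac12|\zeta|^2+\phi^*(-R\zeta-c_0).$$
Then $\nabla Q(R\pi)=R\pi-RT(\pi)$. The Hessian $I-R\Upsilon R$ has eigenvalues in $[1,1+\kappa]$, and the minimizer of $Q$ is $Rx^\star$. With $\zeta_n=R\pi_n$, recursion (3) becomes
$$\zeta_{n+1}=\zeta_n-\omega_n\nabla Q(\zeta_n).$$

The step $\omega_0=1$ multiplies the distance to $Rx^\star$ by at most $\kappa$. Take the remaining steps from the schedule above, with $L=1+\kappa$ and $\epsilon=1/(2\kappa)$. This uses $O(\kappa^{0.787})$ levels and at least halves $|R(x^{(t)}-x^\star)|$ each day.

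Finally, $x^{(t+1)}$ is a Lipschitz function of $Rx^{(t)}$ whose value at $Rx^\star$ is $x^\star$. Global asymptotic stability follows. ∎
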